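# Order and Gain Thresholds for Memory Augmented Neural Network Backstepping Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backstepping memory augmented neural network (MANN) controller of Muthirayan and Khargonekar uses one gain $K$ at every stage. It is stated to give uniform ultimate boundedness for strict feedback plants of any order $n$. We determine how far this guarantee extends when the control coefficients are positive and their known upper bounds equal one. For $n\le2$, large $K$ and initial output error $O(1/K)$, it holds, and the error order $1/K$ is sharp. For every $n\ge3$, the controller leaves a chain of $n$ integrators unstable, whatever the gain, learning rates, network size and memory size. Under the proposed tuning, there is also one analytic plant of each order $n\ge3$ on which, for all large $K$, solutions escape in finite time from arbitrarily small plant states.

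We then allow unequal stage gains in fixed proportions. For unit control coefficients, $n\ge4$ and large $K$, the critical ratio of the largest gain to the smallest is exactly $n/2$ for even $n$ and $(n-2+\sqrt{2n-5})/2$ for odd $n$. Below this ratio, every choice of gains gives finite escape on one fixed plant. Above it, some choice locally exponentially stabilizes every smooth plant in this class with an equilibrium at the origin.

## 1 Introduction

A learning controller must keep the plant stable while it learns. In neural network (NN) adaptive control, this task is often given to a large feedback gain, which is expected to dominate whatever the network has not yet learned. We ask whether a large gain can play this role in a backstepping controller with working memory.

Adaptive backstepping [4] stabilizes a strict feedback system through a sequence of auxiliary controls, compensating the derivative of each at the next stage. Recent robust designs, such as that of Karafyllis, Krstic and Aslanidis [8], build on this recursion. The NN designs of Zhang, Ge and Hang [5] and Kwan and Lewis [6] include the derivative in the function to be learned. It can also be dominated by choosing each gain sufficiently large after the preceding ones, as in the semiglobal backstepping of Teel and Praly [7].

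Muthirayan and Khargonekar introduced a working memory for NN adaptive control in [2], and its attention mechanism was refined in [3]. Those papers treat matched uncertainty and robot arms. In [1], the memory is combined with the design of [5]. Theorem 2 of [1] asserts uniform ultimate boundedness in every order for one sufficiently large gain $K$, and its proof gives error radii $O(1/K)$. The simulations there use a second order plant. We know of no earlier counterexample to that theorem.

Our contributions, for unit upper bounds on the control coefficients, are:

(i) *a proof of the $O(1/K)$ bound for $n\le2$, from initial output errors of that size;*

(ii) *instability of the integrator chain for every $n\ge3$ and all values of the design parameters;*

(iii) *finite escape and error lower bounds for $n\ge3$ under the high gain tuning of [1];*

(iv) *the exact ratio between stage gains needed to restore local stability under that tuning, for unit control coefficients.*

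Contribution (iv) rests on an extremal problem for Hurwitz polynomials. Lipatov and Sokolov [9] and Katkova and Vishnyakova [10] give sufficient conditions for stability in terms of neighboring coefficients. In our setting, these call for a gain ratio exponential in $n$. We show that the true threshold is linear in $n$ and compute it. Böttcher [12] studies a related problem, minimizing the size of integer coefficients. We have not found the exact ratio in the literature, although its lower bound in even degree is a short consequence of classical facts. Our nonlinear arguments use the Lyapunov–Perron integral equation [14, Ch. 13].

Section 2 states the problem and Section 3 recalls the controller. Section 4 gives the results and Section 5 discusses them. The proofs are in the appendix.

## 2 Problem Preliminaries

### 2.1 Problem Setup

The plant is

$$
\dot x_k=f_k(x_1,\dots,x_k)+g_k(x_1,\dots,x_k)\,x_{k+1},\qquad 1\le k\le n, \tag{1}
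$$

where $x_{n+1}=u$. The state is measured, and $x_1$ should follow a command $y_d$. The *integrator chain* is the plant with $f_k\equiv0$ and $g_k\equiv1$. We write $|\cdot|$ for the Euclidean or Frobenius norm. The following assumption holds throughout.

**Assumption 1.**

(i) The functions $f_k,g_k$ are $C^2$, and $0<g_0\le g_k\le1$. The controller uses the upper bounds $\mathbf g_k\equiv1$.

(ii) The activation $\sigma$ is $C^2$, and $\sigma(s)$, $\sigma'(s)$ and $s\sigma'(s)$ are bounded.

These plants belong to the class of [1]. The activation is not specified in [1]. Part (ii) covers both $\tanh$ and the logistic function used in [2].

### 2.2 Objective and Motivation

We want to know in which orders the guarantee of [1] holds. Where it fails, we ask whether a larger gain, faster learning or more memory can restore it, and how unequal the stage gains must otherwise be.

## 3 Control Architecture

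### 3.1 Control and Update Laws

Stage $k$ has a network with $N$ hidden units. Its output weights are $W_k=(w_k,b_k)\in\mathbb R^N\times\mathbb R$, and its hidden weights are $V_k$. Put

$$
Z_k=(W_k,V_k),\qquad \chi_k=(x_1,\dots,x_k,\ y_d,\dots,y_d^{(k)},\ Z_1,\dots,Z_{k-1},\ 1),
$$

$$
v_k=V_k^T\chi_k,\qquad D_k=\operatorname{diag}\sigma'(v_k).
$$

The errors are $e_0=0$, $e_1=x_1-y_d$ and

$$
e_{k+1}=x_{k+1}+K_ke_k+e_{k-1}+\hat h_k,\qquad 1\le k\le n. \tag{2}
$$

The input $u$ is defined by $e_{n+1}=0$. The gains and update laws are

$$
K_k=K\big(r_k+|\chi_kw_k^TD_k|^2+|D_kv_k|^2\big)+k_z|W_k||\mu_k|, \tag{3}
$$

$$
\begin{aligned}
\dot W_k&=C_w\big[(\sigma(v_k)-D_kv_k,\ 1)\,e_k-\kappa W_k\big],\\
\dot V_k&=C_v\big[e_k\chi_kw_k^TD_k-\kappa V_k\big].
\end{aligned} \tag{4}
$$

### 3.2 Memory Interface

The memory $\mu_k\in\mathbb R^{N\times n_s}$ has columns $\mu_{k,j}$. With $z_k=\operatorname{softmax}(\mu_k^T\sigma(v_k))$, the write operation and the NN output are

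$$
\begin{aligned}
\dot\mu_{k,j}&=z_{k,j}\big(-\mu_{k,j}+c_w\sigma(v_k)+w_ke_k\big),\\
\hat h_k&=w_k^T\big(\sigma(v_k)+\mu_kz_k\big)+b_k.
\end{aligned} \tag{5}
$$

Here $K,r_k,C_w,C_v>0$ and $k_z,\kappa,c_w\ge0$. The controller of [1] is the case

$$
r_1=\dots=r_n=1+\int_0^1\theta\,d\theta=\tfrac32 .
$$

We call $r=(r_1,\dots,r_n)$ the *gain profile*. The *high gain tuning* is the one in Theorem 2 of [1]: $k_z=K$ and $\kappa=K^{-1/2}$, with the other parameters fixed as $K$ grows.

If $y_d\equiv0$ and all $f_k(0)=0$, the closed loop has the equilibrium $x=0$, $Z_k=0$, $\mu_{k,j}=c_w\sigma(0)\mathbf 1$. We call it the *rest state*.

## 4 Stability Thresholds for the Backstepping MANN Controller

### 4.1 First and Second Order Systems

In the lowest two orders, a large gain suffices. For $n=1$, omit $e_2$ from the following statement.

**Theorem 1.** *Let $n\le2$, and use the high gain tuning with any profile. Let $y_d$ be $C^3$ and bounded together with its first three derivatives. For every $B$ there are $C,K_0$ with the following property. If $K\ge K_0$ and*

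$$
K|e_1(0)|,\ |e_2(0)|,\ |Z_k(0)|,\ |\mu_k(0)|\le B,
$$

*then the solution exists for all $t\ge0$, the closed loop state is bounded by $C$, and*

$$
|e_1(t)|\le \frac CK,\qquad |e_2(t)|\le C\Big(e^{-Kt/C}+\frac1K\Big),\qquad \limsup_{t\to\infty}|Z_k(t)|\le\frac C{\sqrt K}.
$$

*The order $1/K$ is sharp: for $\dot x_1=1+u$ and $y_d\equiv0$,*

$$
\limsup_{t\to\infty}|Kr_1e_1(t)-1|\le CK^{-1/2}.
$$

### 4.2 Systems of Order $n\ge3$ with a Common Gain

The next result assumes no relation among the design parameters.

**Theorem 2.** *Let the plant be the integrator chain of order $n\ge3$. Let $y_d\equiv0$ and $r_1=\dots=r_n$. For all values of $K,k_z,\kappa,C_w,C_v,c_w,N,n_s$, the linearization at the rest state has at least*

$$
2\left\lfloor\frac{n+1}4\right\rfloor
$$

*eigenvalues with positive real part. In particular, the rest state is unstable. If $\sigma(0)=0$, there are solutions starting arbitrarily close to it whose outputs oscillate with exponentially growing amplitude for all time.*

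When $\sigma(0)\ne0$, the oscillation excites the weights, and the nonlinear terms in (3) might contain it. We address this question for arbitrary gain profiles.

### 4.3 Systems of Order $n\ge3$ with Unequal Gains

For $a\in(0,\infty)^n$, define

$$
p_a(s)=s^n+a_ns^{n-1}+a_na_{n-1}s^{n-2}+\dots+a_n\cdots a_1,\qquad S(a)=\frac{\max_ka_k}{\min_ka_k}.
$$

We call $p_a$ *Hurwitz* if all its roots have negative real part, and *unstable* if some root has positive real part. Put

$$
R_n=\begin{cases}n/2,&n\text{ even},\\[2pt] \big(n-2+\sqrt{2n-5}\big)/2,&n\text{ odd}.\end{cases}
$$

**Theorem 3.** *For $n\ge3$,*

$$
\inf\{S(a):p_a\text{ is Hurwitz}\}=R_n .
$$

*If $S(a)<R_n$, then $p_a$ is unstable.*

The next two theorems connect $p_a$ to the full nonlinear closed loop.

**Theorem 4.** *Use the high gain tuning with $y_d\equiv0$. Suppose that the $g_k$ are constant and that $p_a$ is unstable, where $a_k=r_kg_k$. Fix a compact set $\mathcal M$ of memory contents. There is $c>0$ such that the following hold for all sufficiently large $K$.*

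*(i) Let $f_n=\exp(x_n)-1$ and $f_k\equiv0$ for $k<n$. For zero initial weights and any initial memory in $\mathcal M$, there are arbitrarily small $x(0)$ for which $x_n\to+\infty$ in finite time. Escape persists under small perturbations of the whole initial condition.*

*(ii) Let all $f_k\equiv0$. For zero initial weights, any initial memory in $\mathcal M$, and any $\epsilon,T>0$, there are a solution with $|x(0)|<\epsilon$ and a time $t>T$ such that*

$$
|x_n(t)|\ge c\sqrt K,\qquad |e_n(t)|\ge c\sqrt K .
$$

*(iii) Let all $f_k\equiv0$. For Lebesgue almost every initial value of the plant state, weights and memory, the solution either fails to exist for all $t\ge0$ or satisfies*

$$
\limsup_{t\to\infty}\max_k|e_k(t)|\ge cK^{-3/4}.
$$

**Theorem 5.** *Use the high gain tuning with $y_d\equiv0$. Suppose that all $f_k(0)=0$ and that $p_a$ is Hurwitz, where $a_k=r_kg_k(0)$. Then the rest state is locally exponentially stable for all sufficiently large $K$.*

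**Corollary 1.** *The conclusions of Theorem 4 hold for the controller of [1] in every order $n\ge3$. One may take $g_k\equiv1$ for $n\ge4$, and $(g_1,g_2,g_3)=(1,1,\frac12)$ for $n=3$.*

Indeed, $S(a)=1<R_n$ for $n\ge4$. For $n=3$, Routh's test shows that $p_a$ is unstable when $a_3<a_1$. Theorems 3–5 also give the exact cost of repairing the design through its profile.

**Corollary 2.** *Let $n\ge4$, $g_k\equiv1$ and $y_d\equiv0$, and use the high gain tuning. Every profile with $S(r)<R_n$ gives the finite escape of Theorem 4(i) for all large $K$. For every $R>R_n$, there is one profile with $S(r)<R$ that makes the rest state locally exponentially stable for each such plant with $f_k(0)=0$, once $K$ exceeds a threshold depending on the plant.*

## 5 Discussion

### 5.1 Why a Large Common Gain Fails

The function that network $k$ must approximate contains the derivative of the preceding auxiliary control, so it depends on $K$. For the integrator chain, the linear part of the target $h_2$ of [1] already contains $\frac32Kx_2$. The proof in [1] treats the ideal weights and approximation errors as constants while $K$ grows.

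That proof starts the weights near their ideal values, whereas Theorem 4(i) and (ii) start them at zero. Part (iii) covers this difference. It excludes an $O(1/K)$ ultimate bound on the errors from any open set of initial conditions, wherever that set lies. We do not claim that the exponent $3/4$ is sharp.

### 5.2 Effect of the Working Memory

In the linearization of Theorem 2, the memory affects the plant only through the effective learning rate

$$
\gamma=C_w\big(1+(1+c_w)N\sigma(0)^2\big). \tag{6}
$$

For $n=3$, the characteristic equation derived in Section 7.2 is

$$
(s+\ell)(s^2+\ell^2+1)+\ell=0,\qquad \ell=Kr_1+\frac{\gamma}{s+C_w\kappa}.
$$

Let $K\to\infty$ with $\gamma$ and $C_w\kappa$ bounded. Expanding the simple root near $iKr_1$ gives

$$
\operatorname{Re}s=\frac{\gamma+1/4}{Kr_1}+O(K^{-2}).
$$

Writing to the memory therefore accelerates this instability when $\sigma(0)\neq0$. For the logistic activation and the values $N=6$, $C_w=10$ of [1], changing $c_w$ from $0$ to $3/4$ raises $\gamma$ from $25$ to $36.25$.

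### 5.3 Size of the Required Gain Ratio

The threshold is asymptotic to $n/2$, but it is not monotone in $n$.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $R_n$ | 1 | 2 | 2.618… | 3 | 4 | 4 | 5.302… | 5 |

Uncertainty in the $g_k$ makes the required ratio exponential. Two known results show this. Total nonnegativity of the Hurwitz matrix [11], applied to its $2\times2$ minors, gives $a_{k+2}\ge a_k$ whenever $p_a$ is not unstable. Conversely, $p_a$ is Hurwitz if $a_{k+2}\ge2.15\,a_k$ for all $k$ [9, 10].

By Theorem 4, a profile that works for all constants $g_k\in[g_0,1]$ must therefore satisfy $r_{k+2}\ge r_k/g_0$. Hence

$$
S(r)\ge g_0^{-\lfloor(n-1)/2\rfloor}.
$$

By Theorem 5, the profile $r_k=(2.15/g_0)^{\lfloor(k-1)/2\rfloor}$ suffices for local stability.

## 6 Conclusion

For unit upper bounds on the control coefficients, the high gain guarantee of [1] holds in orders one and two, from small initial output errors, and fails in every higher order. No choice of common gain, learning rates, network size or memory size stabilizes three or more integrators. Unequal gains restore local stability at high gain, and for unit control coefficients the critical gain ratio is $R_n$. Tracking of general commands with such gains in orders $n\ge3$ is not settled here.

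## 7 Appendix

The closed loop vector field is locally Lipschitz. Differential inequalities are understood almost everywhere. The positive constants $c,C$, and those in $O(\cdot)$, are independent of $K$ and may change from line to line. Write $A_k=K_k/K$.

Fix $\bar m\ge c_w\sqrt N\sup|\sigma|+1$. Since $0<z_{k,j}\le1$, equation (5) gives

$$
\tfrac{d}{dt}|\mu_{k,j}|\le z_{k,j}(\bar m-|\mu_{k,j}|)+(|w_ke_k|-1)_+ .
$$

Consequently,

$$
|\mu_{k,j}(t)|\le\max\{|\mu_{k,j}(0)|,\bar m\}+\int_0^t(|w_ke_k|-1)_+\,dt'. \tag{7}
$$

### 7.1 Proof of Theorem 1

Let $n=2$ and define

$$
q=\dot e_1=f_1+g_1x_2-\dot y_d,\qquad p=g_1e_2-q=g_1(A_1Ke_1+\hat h_1)-f_1+\dot y_d .
$$

Put $B_1=\max\{B,\bar m\}+1$. We work on the maximal initial interval on which

$$
|e_1|<1,\qquad |Z_k|,|\mu_{k,j}|<B_1,\qquad |p|,|q|<B_2, \tag{8}
$$

where $B_2$ is chosen below.

Let $a(t)=g_1A_1$. Let $b(t,s)$ be the value of $g_2A_2$ when $x_2$ is replaced by $(s+\dot y_d-f_1)/g_1$ and all other arguments have their values at time $t$. Then

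$$
g_0r_1\le a\le C_1,\qquad g_0r_2\le b(t,s)\le C_1(1+s^2),
$$

with $C_1$ independent of $B_2$ and $K$. Define

$$
H=\frac{p^2}{2a}+\int_0^q\frac{s\,ds}{b(t,s)}\ \ge\ \frac{p^2+\log(1+q^2)}{2C_1}.
$$

The initial bounds give $H(0)\le H_0$, with $H_0$ independent of $B_2$ and $K$. Choose $B_2$ so that the right side is at least $H_0+4$ whenever $\max\{|p|,|q|\}\ge B_2$. From now on, constants may depend on $B_2$.

Under (8), the quantities $Ke_1$, $x_2$ and $e_2$ are $O(1)$. So are $\dot x_1$, $\dot Z_k$ and $\dot\mu_k$. Hence $a$, $\hat h_1$ and $b(\cdot,s)$, for $|s|\le B_2$, are Lipschitz in time with constants independent of $K$. Using $u=-KA_2e_2-e_1-\hat h_2$, we obtain

$$
\dot p=Kaq+O(1),\qquad \dot q=-Kb(t,q)(p+q)+O(1).
$$

For $U=H+\epsilon pq$, it follows that

$$
\dot U=-K\big[(1-\epsilon a)q^2+\epsilon bp^2+\epsilon bpq\big]+O(|p|+|q|).
$$

Fix $\epsilon>0$ so small that, under (8), both $U$ and the bracket are comparable to $p^2+q^2$, and $|U-H|\le1$. Then $\dot U\le-cKU+C/K$, so

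$$
U(t)\le U(0)e^{-cKt}+C/K^2 .
$$

For large $K$ this gives $H\le H_0+3$. It also gives the stated bound on $e_2=(p+q)/g_1$. The definition of $p$ gives $|e_1|\le C/K$.

By (4), $\frac d{dt}|Z_k|\le C|e_k|-c\kappa|Z_k|$. Therefore

$$
|Z_k(t)|\le Be^{-c\kappa t}+CK^{-1/2}.
$$

By (7), $|\mu_{k,j}|\le B_1-1+O(1/K)$. Every inequality in (8) thus holds with a margin, and the interval is $[0,\infty)$.

For $n=1$, we have $\dot e_1=-Kg_1A_1e_1+O(1)$. This gives $|e_1|\le C/K$ directly, and the weights and memory are bounded as above.

Finally, let $\dot x_1=1+u$ and $y_d\equiv0$. Eventually $A_1=r_1+O(K^{-1/2})$ and $\hat h_1=O(K^{-1/2})$. Hence $\dot e_1=1-Kr_1e_1+O(K^{-1/2})$, which proves the last assertion. $\blacksquare$

### 7.2 Proof of Theorem 2

*Linearization.* Put $a=Kr_1$, $\lambda=C_w\kappa$ and $\eta_k=(1+c_w)\sigma(0)\mathbf 1^Tw_k+b_k$. Up to terms of second order in the deviation from rest,

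$$
e_{k+1}=x_{k+1}+ae_k+e_{k-1}+\eta_k,\qquad \dot\eta_k=\gamma e_k-\lambda\eta_k, \tag{9}
$$

with $\gamma$ as in (6). The variables $(x,\eta)$ thus form a quotient of the full linearization. Every eigenvalue of the quotient is an eigenvalue of the full linearization.

Let $\ell(s)=a+\gamma/(s+\lambda)$. Starting from $P_{-1}=F_{-1}=0$ and $P_0=F_0=1$, define

$$
P_k=s^k+\ell P_{k-1}+P_{k-2},\qquad F_k=\ell F_{k-1}+F_{k-2}.
$$

If $\operatorname{Re}s>0$ and $P_n(s)=0$, the quotient has the solution

$$
x_k=s^{k-1}e^{st},\qquad e_k=P_{k-1}e^{st},\qquad \eta_k=\frac{\gamma e_k}{s+\lambda}.
$$

Induction from $k=-1,0$ gives

$$
(s^2-\ell s-1)P_k=s^{k+2}-sF_{k+1}-F_k. \tag{10}
$$

*Location of roots.* Let $Q$ be the closed first quadrant with the origin removed. On $Q$ we have $\operatorname{Re}\ell>0$ and $\operatorname{Im}\ell\le0$.

The ratios $\rho_k=F_k/F_{k-1}$ satisfy $\rho_1=\ell$ and $\rho_{k+1}=\ell+1/\rho_k$. They therefore have positive real part on $Q$. Also $F_k=i^kU_k(\ell/2i)$, where $U_k$ is the Chebyshev polynomial of the second kind. Hence

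$$
F_{n+1}=\prod_{j=1}^{n+1}(\ell-it_j),\qquad t_j=2\cos\frac{j\pi}{n+2}.
$$

With principal logarithms, the function

$$
\Lambda(s)=(n+2)\operatorname{Log}s-\sum_{j=1}^{n+1}\operatorname{Log}(\ell-it_j)-\operatorname{Log}\Big(s+\frac1{\rho_{n+1}}\Big)
$$

is continuous on $Q$, and $\exp\Lambda=s^{n+2}/(sF_{n+1}+F_n)$. We examine it on four boundary pieces.

* On the positive real axis, $\operatorname{Im}\Lambda=0$, because the $t_j$ are symmetric about zero.
* On the positive imaginary axis, pairing $t_j$ with $-t_j$ and using $\operatorname{Im}\ell\le0$ gives $\sum_j\operatorname{Arg}(\ell-it_j)\le0$. Also $\operatorname{Arg}(s+1/\rho_{n+1})<\pi/2$. Thus $\operatorname{Im}\Lambda>(n+1)\pi/2$.
* As $|s|\to\infty$, we have $\ell\to a$, so $\operatorname{Re}\Lambda\to+\infty$.
* As $s\to0$, we have $\operatorname{Re}\Lambda\to-\infty$. For $\lambda>0$, this follows from $sF_{n+1}+F_n\to F_n|_{s=0}>0$. For $\lambda=0$, it follows from $|F_n|\to\infty$ and $sF_{n+1}/F_n\to\gamma$.

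The Poincaré–Miranda theorem states that a continuous map from a rectangle to $\mathbb R^2$ has a zero if each component takes opposite signs on its corresponding pair of opposite edges. Apply it in polar coordinates to $\Lambda-2\pi ij$, for $1\le j\le\lfloor(n+1)/4\rfloor$. We obtain distinct points $s_j$ in the open quadrant with $\Lambda(s_j)=2\pi ij$.

At these points the right side of (10) vanishes for $k=n$. The factor $s^2-\ell s-1$ does not vanish, because $\operatorname{Im}(s-1/s)>0\ge\operatorname{Im}\ell$. Hence $P_n(s_j)=0$. The $s_j$ and their conjugates are the required eigenvalues. Instability follows from Lyapunov's theorem on the first approximation.

*Unbounded solutions.* If $\sigma(0)=0$, the subspace on which all $w_k,V_k,\mu_k$ vanish is invariant. On it, $K_k=a$ and $\hat h_k=b_k=\eta_k$, so (9) is exact. Small multiples of the real part of an exponential solution above prove the last assertion. $\blacksquare$

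### 7.3 Proof of Theorem 3

A monic polynomial $\sum_j d_js^j$ with positive coefficients equals $p_a$ for $a_k=d_{k-1}/d_k$. If $p_a$ is not unstable, then $p_a(s+\epsilon)$ is Hurwitz, and its coefficient ratios tend to $a$ as $\epsilon\downarrow0$. It therefore suffices to prove $S(a)\ge R_n$ for Hurwitz polynomials, and to exhibit a polynomial that is not unstable and has $S(a)\le R_n$.

We use the Hermite–Biehler theorem [13]: the even and odd parts of a Hurwitz polynomial have simple, purely imaginary, interlacing zeros.

*Lower bound for $n=2m$.* The even part is $\prod_{j=1}^m(s^2+\alpha_j)$ with $\alpha_j>0$. Comparing coefficients gives

$$
a_na_{n-1}=\sum_j\alpha_j,\qquad \frac1{a_1a_2}=\sum_j\frac1{\alpha_j}.
$$

By the Cauchy–Schwarz inequality, $S(a)^2\ge a_na_{n-1}/(a_1a_2)\ge m^2$.

*Lower bound for $n=2m+1$.* Now

$$
p_a=s\prod_{j=1}^m(s^2+\beta_j)+a_n\prod_{j=1}^m(s^2+\alpha_j),\qquad 0<\alpha_1<\beta_1<\dots<\alpha_m<\beta_m.
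$$

Put $G=\prod_j\beta_j/\alpha_j$ and $H=\sum_{j,l}\beta_j/\alpha_l$. Comparing coefficients gives $a_1=a_n/G$, $a_na_{n-1}=\sum_j\beta_j$ and $1/(a_1a_2)=\sum_j1/\alpha_j$. Hence

$$
\frac{a_n}{a_1}=G,\qquad \frac{a_{n-1}}{a_2}=\frac HG. \tag{11}
$$

We claim that

$$
H\ge(m-1+\sqrt G)^2. \tag{12}
$$

Fix $k<m$, and multiply all $\alpha_j,\beta_j$ with $j>k$ by a factor $t$ decreasing from $1$ to $\beta_k/\alpha_{k+1}$. This preserves $G$ and weak interlacing. The terms of $H$ that change occur in pairs

$$
\frac{t\beta_j}{\alpha_l}+\frac{\beta_l}{t\alpha_j},\qquad l\le k<j.
$$

The first term is at least one and the second is at most one. Each pair is therefore nondecreasing in $t$, so the operation does not increase $H$.

Doing this for every $k$, we may assume that $\alpha_{k+1}=\beta_k$ for all $k<m$. Then $G=\beta_m/\alpha_1$, and Cauchy–Schwarz gives

$$
\sqrt H\ge\sum_{k<m}\sqrt{\beta_k/\alpha_{k+1}}+\sqrt{\beta_m/\alpha_1}=m-1+\sqrt G .
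$$

This proves (12).

Let $\rho=(1+\sqrt{4m-3})/2$, so that $\rho=1+(m-1)/\rho$ and $\rho^2=R_n$. By (11) and (12),

$$
\sqrt{S(a)}\ge\max\Big\{\sqrt G,\ 1+\frac{m-1}{\sqrt G}\Big\}\ge\rho .
$$

*Extremal polynomials.* In both parities put $\rho=\sqrt{R_n}\ge1$, and take

$$
\begin{cases}(s^2+1)^{m-1}(s^2+\rho s+1),&n=2m,\\ (s^2+1)^{m-1}(s^3+\rho s^2+\rho s+1),&n=2m+1.\end{cases}
$$

Neither is unstable, since the cubic factor equals $(s+1)(s^2+(\rho-1)s+1)$. Both have positive, palindromic coefficients. It is therefore enough to show $d_{j+1}\le\rho d_j$ for all $j$, which places every $a_k$ in $[1/\rho,\rho]$.

Write $B_j=\binom{m-1}j$, with $B_j=0$ outside $0\le j\le m-1$. Then $B_{j+1}\le(m-1)B_j$ for $j\ge0$.

For even $n$, we have $d_{2j}=B_j+B_{j-1}$ and $d_{2j+1}=\rho B_j$. Thus $d_{2j+1}\le\rho d_{2j}$ and $d_{2j+2}\le mB_j=\rho d_{2j+1}$.

For odd $n$, we have $d_{2j}=B_j+\rho B_{j-1}$ and $d_{2j+1}=\rho B_j+B_{j-1}$. Thus $d_{2j+1}\le\rho d_{2j}$ and

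$$
d_{2j+2}\le(m-1+\rho)B_j=\rho^2B_j\le\rho d_{2j+1}.\qquad\blacksquare
$$

### 7.4 Proof of Theorem 4

Enlarge $\bar m$ so that it bounds every memory column in $\mathcal M$. Define the matrix $J$ by

$$
(J\xi)_k=g_k\xi_{k+1}\quad(k<n),\qquad (J\xi)_n=-g_n\sum_{k=1}^nr_k\cdots r_n\,\xi_k. \tag{13}
$$

Its characteristic polynomial is $p_a$. An eigenvector for a root $s$ has components $s^{k-1}/(g_1\cdots g_{k-1})$.

Let $\mathcal A=\operatorname{diag}(J,0)$, where the size of the zero block will be clear from context. Let $\Pi_+$ be its spectral projection for the open right half-plane, and let $\Pi_-=I-\Pi_+$. Choose $\beta>0$ such that $2\beta$ is smaller than every positive real part of a root of $p_a$. Then

$$
|e^{\mathcal A\tau}\Pi_-|\le Ce^{\beta\tau/2}\quad(\tau\ge0),\qquad |e^{\mathcal A\tau}\Pi_+|\le Ce^{2\beta\tau}\quad(\tau\le0). \tag{14}
$$

Fix a root $\alpha+i\nu$ with $\alpha>0$, and an eigenvector $\psi$ with $\psi_n=1$. The function

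$$
\bar\zeta(\tau)=\big(\operatorname{Re}(e^{(\alpha+i\nu)\tau}\psi),\,0\big)
$$

solves $\bar\zeta'=\mathcal A\bar\zeta$. Its $n$th component is $\bar\xi_n=e^{\alpha\tau}\cos\nu\tau$. In particular, $\bar\xi_n(0)=1$ and $\bar\xi_n'(0)=\alpha$.

*Scaling.* For $1\le L\le\sqrt K$, put

$$
\tau=Kt,\qquad \xi_k=\frac{K^{n-k}x_k}L,\qquad \varepsilon_k=\frac{K^{n-k}e_k}L,\qquad \omega_k=K^{n-k+1/2}Z_k .
$$

Let $\zeta=(\xi_1,\dots,\xi_n,\omega)$ and $B=|\psi|+2$. A prime denotes $d/d\tau$.

Suppose that $|\zeta|\le B$ and $|\mu_{k,j}|\le\bar m+1$. Then $|Z_k|\le BK^{-1/2}$ and $|\chi_k|\le CL$. Hence $A_k=r_k+O(L/\sqrt K)$ and $|\hat h_k|\le C|W_k|$. Equation (2) becomes

$$
\varepsilon_{k+1}=\xi_{k+1}+A_k\varepsilon_k+K^{-2}\varepsilon_{k-1}+O(K^{-3/2}|\omega|). \tag{15}
$$

It follows that $|\varepsilon_k|\le C|\zeta|$ and $|w_ke_k|\le CL/\sqrt K$ for $k\le n$. Equation (4) gives $|\omega_k'|\le CLK^{-1/2}|\zeta|$. Using $\varepsilon_{n+1}=0$, we obtain

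$$
\zeta'=\mathcal A\zeta+\mathcal R(\zeta,\mu)+\frac{f_n(L\xi_n)}{KL}\,\mathbf u_n,\qquad |\mathcal R|\le\frac{CL}{\sqrt K}|\zeta|, \tag{16}
$$

where $\mathbf u_n$ is the $n$th coordinate vector.

**Lemma 1.** *Fix $\tau_1\le0$ and $0<\varrho\le1$. The following holds for every sufficiently small $\delta>0$, with a threshold independent of $K$ and $L$. Suppose that $L\le\delta\sqrt K$, and that $|f_n(L\xi_n)|\le\delta KL|\xi_n|$ whenever $|\xi_n-\bar\xi_n(\tau)|\le\varrho$ for some $\tau\le\tau_1$. Then, for every $\tau_0<\tau_1$ and every $\mu(\tau_0)\in\mathcal M$, there is a solution on $[\tau_0,\tau_1]$ with*

$$
\omega(\tau_0)=0,\qquad |\zeta(\tau)-\bar\zeta(\tau)|\le\varrho e^{\beta\tau},\qquad |\mu_{k,j}(\tau)|\le\bar m .
$$

*Proof.* Let $\mathcal D$ be the closed convex set of continuous paths $d$ on $[\tau_0,\tau_1]$ with $|d(\tau)|\le\varrho e^{\beta\tau}$. For $d\in\mathcal D$, the path $\zeta=\bar\zeta+d$ satisfies $|\zeta|\le Be^{\beta\tau}$.

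Solve the memory equation along this path. For small $\delta$ we have $|w_ke_k|\le1$, so (7) keeps every column within $\bar m$. The memory path depends continuously on $d$.

Let $E(\tau)$ be the sum of the last two terms of the differential equation in (16), evaluated along these paths. Then $|E|\le C\delta e^{\beta\tau}$. Define

$$
(\mathcal Td)(\tau)=\int_{\tau_0}^\tau e^{\mathcal A(\tau-s)}\Pi_-E(s)\,ds-\int_\tau^{\tau_1}e^{\mathcal A(\tau-s)}\Pi_+E(s)\,ds .
$$

By (14), $|\mathcal Td|\le C\delta e^{\beta\tau}$, with $C$ independent of $\tau_0$. For small $\delta$, the map $\mathcal T$ is thus a continuous self-map of $\mathcal D$. Its image is equi-Lipschitz, hence relatively compact.

Schauder's theorem gives a fixed point $d$, and $\bar\zeta+d$ solves (16). Finally, $d(\tau_0)$ lies in the range of $\Pi_+$, on which $\omega=0$. $\square$

*Proof of (ii).* Apply Lemma 1 with $\tau_1=0$ and $L=\delta\sqrt K$. At $\tau=0$ we have $\xi_n\ge1-\varrho$. By (15),

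$$
\varepsilon_n=-\frac{(\mathcal A\zeta)_n}{a_n}+O(\delta)=-\frac{\alpha}{a_n}+O(\varrho+\delta).
$$

Fixing $\varrho$ and then $\delta$ small gives $|x_n|,|e_n|\ge c\sqrt K$. As $\tau_0\to-\infty$, the initial plant state tends to zero and the elapsed time $|\tau_0|/K$ tends to infinity. This proves (ii).

*Proof of (i).* Take $L=\log K$. Write $\zeta^\perp$ for all components of $\zeta$ except $\xi_n$. Choose $b_0\in(0,\frac12)$ such that $(\mathcal A\zeta)_n\ge3\alpha/4$ on the box

$$
|\xi_n-1|\le b_0,\qquad |\zeta^\perp-\bar\zeta^\perp(0)|\le b_0 .
$$

In this box $f_n\ge0$. For large $K$, equation (16) therefore gives $\xi_n'\ge\alpha/2$ and $|(\zeta^\perp)'|\le C$ there. By (7), the memory bound $\bar m$ is preserved.

Fix a small $h>0$. Put $\tau_1=-h$ and $\varrho=\min\{h,(1-e^{-\alpha h})/2\}$. The values of $\xi_n$ in the hypothesis of Lemma 1 are at most $1-\varrho$. For these values,

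$$
\frac{|\exp(L\xi_n)-1|}{KL}\le K^{-\varrho}|\xi_n| .
$$

So the lemma applies for large $K$. It gives solutions that start with zero weights and arbitrarily small plant state, and that lie within $Ch$ of $\bar\zeta(0)$ at $\tau=-h$.

The constants here are independent of $h$. If $h$ is small enough, these solutions reach $\xi_n=1+h$ within a further scaled time $Ch$, without leaving the box. They therefore enter the open set

$$
x_n>(1+h/2)L,\qquad |\zeta^\perp|<B-1,\qquad |\mu_{k,j}|<\bar m+\tfrac12. \tag{17}
$$

We show that every solution starting in (17) escapes. Write $X=x_n$, and consider the interval on which $X\ge(1+h/2)L$, $|\zeta^\perp|\le B$ and $|\mu_{k,j}|\le\bar m+1$.

The controller quantities at stages $k<n$ do not depend on $X$, so the earlier estimates still apply to them. At stage $n$ we have $e_n=X+O(L)$ and $|\chi_n|\le CX$. Assumption 1(ii) then gives

$$
|u|\le CKX^3,\qquad \Big|\frac{d}{dt}(\zeta^\perp,\mu)\Big|\le CKX^2 .
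$$

For large $K$ and $X\ge(1+h/2)\log K$, it follows that $\dot X\ge\frac12\exp X$. The total change in $(\zeta^\perp,\mu)$ is therefore at most

$$
CK\int_{(1+h/2)L}^\infty X^2\exp(-X)\,dX=O(K^{-h/2}\log^2K).
$$

This is less than $1/2$ for large $K$. The assumed bounds thus persist, and $X\to+\infty$ in finite time. Since (17) is open, continuous dependence gives the assertion about perturbations.

*Proof of (iii).* Let $\delta>0$ be small. The constants below do not depend on $\delta$. Consider a solution defined for all $t\ge0$ with

$$
\limsup_{t\to\infty}\max_k|e_k|<\delta K^{-3/4}. \tag{18}
$$

We first show that it eventually remains in the convex set

$$
\Omega=\big\{|x_k|\le K^{1/4},\ \ |Z_k|\le C_0\delta K^{-1/4},\ \ |\mu_{k,j}|\le\bar m\big\},
$$

for a suitable constant $C_0$.

The vector multiplying $e_k$ in $\dot W_k$ is bounded. Hence eventually $|W_k|\le C\delta K^{-3/4}/\kappa=C\delta K^{-1/4}$, and $|w_ke_k|\le\frac12$. By (7) the memory is bounded, so the $z_{k,j}$ are bounded away from zero along this solution. Equation (5) then gives $|\mu_{k,j}|\le\bar m$ eventually.

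Now proceed by induction on $k$, starting from $x_1=e_1$. Suppose the bounds on $x_1,\dots,x_k$ and $Z_1,\dots,Z_{k-1}$ hold eventually. Then $|\chi_k|\le CK^{1/4}$, and (4) gives $|V_k|\le C\delta^2K^{-1/4}$ eventually. Also $K_k\le CK$. For $k<n$, equation (2) gives $|x_{k+1}|\le C\delta K^{1/4}\le K^{1/4}$. This completes the induction.

Let $\mathcal E$ be the closed set of initial conditions whose solutions remain in $\Omega$ and satisfy $\max_k|e_k|\le K^{-3/4}$ for all $t\ge0$. We show that $\mathcal E$ has measure zero.

Write $\theta_k=(Z_k,\mu_k)$. Equations (4) and (5) have the form $\dot\theta_k=G_k+H_ke_k$. The functions $A_k,\hat h_k,G_k,H_k$ are locally Lipschitz in $(\theta_k,v_k,\chi_kw_k^T)$, uniformly for $K\ge1$. On $\Omega$, these arguments are bounded and are $CK^{1/4}$-Lipschitz functions of $(x_j,\theta_j)_{j\le k}$. The four functions inherit both properties. Moreover, $A_k=r_k+O(\delta)$ on $\Omega$.

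Take two solutions starting in $\mathcal E$. Denote differences between them by $\Delta$, and put

$$
Y=\big((K^{1-k}\Delta x_k)_{k\le n},\ (K^{1-k}\Delta\theta_k)_{k\le n}\big).
$$

The differences of the four functions at stage $k$ are at most $CK^{k-3/4}|Y|$. Subtracting the two copies of (2) and using $|e_k|\le K^{-3/4}$, we find inductively that $|\Delta e_k|\le CK^{k-1}|Y|$ for $k\le n$, and that

$$
K^{-k}\Delta e_{k+1}=K^{-k}\Delta x_{k+1}+r_kK^{1-k}\Delta e_k+O\big((\delta+K^{-1/2})|Y|\big).
$$

Also $|K^{1-k}\Delta\theta_k'|\le CK^{-3/4}|Y|$. Therefore

$$
Y'=\mathcal AY+E,\qquad |E|\le C(\delta+K^{-1/2})|Y|.
$$

Suppose that $\Pi_-Y(0)=0$. Since $Y$ is bounded, variation of constants gives

$$
Y(\tau)=\int_0^\tau e^{\mathcal A(\tau-s)}\Pi_-E\,ds-\int_\tau^\infty e^{\mathcal A(\tau-s)}\Pi_+E\,ds .
$$

By (14), the finite number $M=\sup_{\tau\ge0}e^{-\beta\tau}|Y(\tau)|$ satisfies $M\le C(\delta+K^{-1/2})M$. For small fixed $\delta$ and large $K$, this forces $Y\equiv0$.

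Thus, in the scaled coordinates, $\mathcal E$ meets each translate of the nonzero subspace $\operatorname{range}\Pi_+$ in at most one point. By Fubini's theorem, $\mathcal E$ has measure zero.

Every solution satisfying (18) lies in $\mathcal E$ at some integer time. The backward flow maps are locally Lipschitz on their domains, so they preserve null sets. The initial conditions satisfying (18) therefore form a null set. $\blacksquare$

### 7.5 Proof of Theorem 5

Linearize at the rest state. Equations (9) hold with $a$ replaced by $Kr_k$ at stage $k$. Put $\tau=Kt$, $\xi_k=K^{n-k}x_k$ and $\tilde\eta_k=K^{n-k}\eta_k$. Let $J$ be the matrix (13), with $g_k(0)$ in place of $g_k$. Since $f_k$ depends only on $x_1,\dots,x_k$,

$$
\begin{aligned}
\xi'&=J\xi+O\big(K^{-1}(|\xi|+|\tilde\eta|)\big),\\
\tilde\eta'&=-C_wK^{-3/2}\tilde\eta+O\big(K^{-1}|\xi|+K^{-2}|\tilde\eta|\big).
\end{aligned}
$$

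The matrix $J$ is Hurwitz, so $J^TP+PJ=-I$ has a positive definite solution $P$. For $U=\xi^TP\xi+|\tilde\eta|^2$ and large $K$,

$$
U'\le-\tfrac12|\xi|^2+CK^{-1}|\xi||\tilde\eta|-C_wK^{-3/2}|\tilde\eta|^2 .
$$

The right side is negative definite for large $K$, because $K^{-2}=o(K^{-3/2})$. Hence $x$, $\eta$ and $e$ decay exponentially in the linearization.

The remaining linearized equations form a stable cascade. Each $W_k$ has decay rate $C_w\kappa$ and is driven by $e_k$. Each $V_k$ decays at rate $C_v\kappa$. Each memory deviation has decay rate $1/n_s$ and is driven by $V_k$. The full linearization is therefore Hurwitz, and the rest state is locally exponentially stable. $\blacksquare$
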